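# A Superlinear Lower Bound for Every Monotone Augmenting Path Rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study maximum flow algorithms that repeatedly send the full residual capacity of one augmenting path. A rule for choosing the path is *monotone* if it never takes a path when another one has fewer arcs and, arc for arc, no smaller residual capacities. Shortest paths under any positive nonincreasing function of the residual capacities give such a rule, even if the function changes at every step. For $n$ nodes, $m\ge n$ arcs and integer capacities up to $U$, let $\kappa=\min\{n^2/m,\log(U/m)\}$ exceed a constant. We construct networks with $m=O(n)$ on which every monotone rule makes $\Omega(m\kappa/\log^{10}\kappa)$ augmentations, each along $\Omega(n)$ arcs. For larger $m$, the same bound holds for all nonincreasing length functions when ties are broken unfavorably. For rules that take a shortest path above a capacity threshold, we prove the bound $\Omega(m\min\{n,\log(U/m)\})$, with the same proviso on ties. This is optimal for $U\ge m^2$.

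## 1. INTRODUCTION

The augmenting path method of Ford and Fulkerson [7] is the simplest way to compute a maximum flow, and its efficiency depends on the choice of paths. Dinic [5] and Edmonds and Karp [6] showed that shortest paths need $O(nm)$ augmentations. The scaling algorithms of Gabow [8] and of Ahuja and Orlin [1] need $O(m\log U)$. Since some maximum flow is a sum of at most $m$ path flows, one may hope that a better compromise between short paths and wide paths needs only $O(m)$ augmentations, and so leads to an elementary $O(nm)$ time algorithm.

Sedeño-Noda and González-Martín [15] sought such a running time with a two-phase capacity scaling algorithm. Their bound, $O(nm\log(U/n))$, reaches $O(nm)$ when $U=O(n)$. The bound $O(nm)$ was later obtained for all capacities by Orlin [12], in combination with King, Rao, and Tarjan [10]. Much faster weakly polynomial algorithms are now known [4, 18]. These methods need elaborate data structures. Without dynamic trees, Orlin and Gong [13] come within a factor $\log n/\log\log n$ of $O(nm)$.

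In this work we show that no compromise between short and wide paths achieves $O(m)$ augmentations. The closest earlier lower bounds treat one rule at a time. Zadeh [16] treated shortest paths, and Queyranne [14] treated paths of maximum capacity. We know of no previous superlinear bound that covers all length functions of the residual capacities. Table 1 compares the results.

**Table 1.** Worst-case number of augmentations. Here $\kappa=\min\{n^2/m,\log(U/m)\}$.

| No. | Choice of path | Upper bound | Lower bound |
|---|---|---|---|
| 1 | Fewest arcs | $O(nm)$ [5, 6] | $\Omega(n^3)$ on dense networks [16] |
| 2 | Maximum capacity | $O(m\log(nU))$ [6] | grows with $\log U$ [14] |
| 3 | Capacity scaling | $O(m\log U)$ [1] | see row 4 |
| 4 | Fewest arcs above any threshold | best of rows 1 and 3 | $\Omega(m\min\{n,\log(U/m)\})$ (Theorem 2) |
| 5 | Any nonincreasing length function | best of rows 1 and 3 | $\Omega(m\kappa/\log^{10}\kappa)$ (Theorem 1) |

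Our main result is row 5. We give one long sequence of augmentations in which each path is optimal for all nonincreasing length functions simultaneously. On sparse networks, no monotone rule can do better, even if it knows a maximum flow in advance. On denser networks, the bounds in rows 4 and 5 assume unfavorable ties. Suppose that $U\ge m^2$, and that $m=O(n)$ or $\log U\le n^2/m$. Then the better of rows 1 and 3 is optimal among all length functions, up to a factor $O(\log^{10}\kappa)$.

All our paths have $\Omega(n)$ arcs. Therefore an algorithm that follows a monotone rule, sends full residual capacities and traverses its paths arc by arc cannot run in $O(nm)$ time, even for $U=n^2$.

We borrow two ideas. Attaching arcs of limited capacity to long paths, in order to control the order of the augmentations, is due to Zadeh [16]. Making augmentations subtract residual capacities from one another is the mechanism of the nonterminating examples in [7, 14, 17], and Backman and Huynh [2] also recharge such gadgets. The new element is a hierarchy of subtractions in which $O(h^5)$ fresh arcs trigger more than $2^h$ augmentations, none of which a monotone rule can avoid.

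The second section contains the definitions and two auxiliary constructions. The third section describes the network, and the fourth proves the main theorem. The fifth section gives exact bounds for capacity scaling, including a matching lower bound for the algorithm of [15]. The sixth section discusses the limits of the results.

## 2. NOTATION, DEFINITIONS AND AUXILIARY CONSTRUCTIONS

Networks are directed, with a source $s$, a sink $t$, integer capacities and no parallel arcs. Logarithms are binary. Algorithms start from the zero flow, and $r(e)$ denotes the residual capacity of $e$. An *augmenting path* is a simple $s$-$t$ path of arcs with positive residual capacity. Its *bottleneck* is the least of these capacities. Except in Theorem 3, an *augmentation* sends the bottleneck.

Let $c_\theta(P)$ be the number of arcs $e$ of $P$ with $r(e)<\theta$. We say that $P$ *dominates* $Q$ if $c_\theta(P)\le c_\theta(Q)$ for all $\theta$. By sorting the arcs, this is equivalent to the existence of an injection $f$ from the arcs of $P$ to those of $Q$ with $r(f(e))\le r(e)$.

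An augmenting path is *ideal* if it dominates every augmenting path. It is *wasteful* if it is dominated by an augmenting path with fewer arcs. We consider three kinds of rules, with no restriction on the computation behind their choices.

- A *monotone rule* never chooses a wasteful path.
- A *length rule* selects, before each augmentation, a nonincreasing function $\ell:(0,\infty)\to[0,\infty]$ under which some augmenting path has finite length $\sum_e\ell(r(e))$. It then chooses a path of minimum length.
- A *threshold rule* is a length rule with $\ell(r)=1$ for $r\ge\Delta$ and $\ell(r)=\infty$ for $r<\Delta$, where $\Delta$ may change at every step.

An ideal path is a valid choice for every length rule. A length rule is monotone if its lengths are positive, or if it breaks ties in favor of fewer arcs. Threshold rules include the shortest path rule, the scaling algorithm of [1] with any scale factor, and the maximum capacity rule with ties broken by the number of arcs. Other length rules are given by $\ell(r)=1/r$ and by the basic zero-one lengths of Goldberg and Rao [9].

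### 2.1. Trunks

Consider an *inner network* with designated *start ports* and *end ports*. A *schedule* is a sequence of stages $\alpha=1,\dots,T$. Each stage is a list of paths from start ports to end ports, each with a prescribed positive amount. Let $F_\alpha$ be the total amount in stages $\alpha,\dots,T$, and let $F=F_1$.

Given an integer $W$, add nodes $\sigma_1,\dots,\sigma_T$ and $\tau_1,\dots,\tau_T$, with $s=\sigma_1$ and $t=\tau_1$. For $\alpha<T$, join $\sigma_\alpha$ to $\sigma_{\alpha+1}$, and $\tau_{\alpha+1}$ to $\tau_\alpha$, by directed paths of $W$ arcs of capacity $F_{\alpha+1}$. These paths form the two *trunks*.

Add a *connector* arc from $\sigma_\alpha$ to each start port used in stage $\alpha$, and from each end port used in that stage to $\tau_\alpha$. Its capacity is the total amount that the stage sends through that port. We regard each path of the schedule as extended to $s$ and $t$ through its connectors and the trunks.

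**LEMMA 1:** Suppose that the schedule has been carried out up to some point of stage $\alpha$. Then every augmenting path follows the trunks from $s$ to $\sigma_\alpha$ and from $\tau_\alpha$ to $t$. Its *middle part*, from $\sigma_\alpha$ to $\tau_\alpha$, either contains $W$ arcs of residual capacity $F_{\alpha+1}$, or consists of two connectors of stage $\alpha$ and a path in the inner network.

**PROOF:** The connectors of earlier stages are saturated, which gives the first assertion. Later connectors and later trunk arcs carry no flow. Thus a middle part that starts with a trunk arc continues to $\sigma_{\alpha+1}$, and one that ends with a trunk arc comes from $\tau_{\alpha+1}$.

Otherwise the middle part starts and ends with connectors. The later part of the source trunk can be entered only from $\sigma_\alpha$, and the later part of the sink trunk can be left only toward $\tau_\alpha$. So the path meets neither of them. $\square$

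### 2.2. Replication

For a network $G$ and integers $1\le\mu\le\nu$, let $G[\nu,\mu]$ have nodes $(v,x)$, with $v$ a node of $G$ and $x\in\mathbb Z_\nu$. For each pair of adjacent nodes of $G$, fix an order $u,v$. For every $x$ and every $\delta\in\{0,\dots,\mu-1\}$, join $(u,x)$ and $(v,x+\delta)$ by copies of the arcs between $u$ and $v$.

A simple path $P$ of $G$ has $\nu\mu$ *lifts*, one for each starting copy $x$ and each fixed shift $\delta$. Together they use every copy of every arc of $P$ exactly once. For $\mu=1$, the network consists of $\nu$ disjoint copies of $G$.

Suppose that a sequence of augmentations in $G$ sends $F$ units. We *complete* $G[\nu,\mu]$ as follows. Join a new source to a new node $s'$ by a directed path of any desired length and capacity $\nu\mu F$. Add arcs of capacity $\mu F$ from $s'$ to every $(s,x)$, and from every $(t,x)$ to a new sink.

**LEMMA 2:** If the sequence consists of $L$ augmentations along ideal paths, then the completed network has a sequence of $\nu\mu L$ augmentations along ideal paths.

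**PROOF:** Replace each path $P$ by its lifts, taking all those with shift $0$, then all those with shift $1$, and so on. Each lift has the bottleneck of $P$. During this process, every copy of an arc has the residual capacity that the arc has in $G$ either before or after the augmentation along $P$.

Fix $\theta$. Give length $1$ to residual arcs with $r<\theta$ and length $0$ to the others. Let $\pi(v)$ be the distance from $s$ to $v$ in $G$ before the augmentation. Consider a residual arc from a copy of $u$ to a copy of $v$. If $(v,u)$ lies on $P$, then $\pi(v)\le\pi(u)$, because $P$ is a shortest path. Otherwise the residual capacity has not increased, so $\pi(v)$ is at most $\pi(u)$ plus the length of the arc. Hence every path from a copy of $s$ to a copy of $t$ has length at least $\pi(t)$, and the next lift attains this value.

The lifts with a given shift use each copy of $s$ and each copy of $t$ once. So the next lift also uses a widest arc from $s'$ to a copy of $s$, and a widest arc into the sink. It therefore minimizes $c_\theta$ for every $\theta$. $\square$

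## 3. THE RELOADING NETWORK

A *register* is a pair of nodes $u,v$ joined by an arc $(v,u)$ of capacity $F$, the total amount of the schedule given below. Its *value* is the flow on that arc, which equals the residual capacity from $u$ to $v$. A path *loads* the register by passing from $v$ to $u$, and *unloads* it by passing from $u$ to $v$.

If one path loads $A-x$ and another unloads $A-y$, the value $y-x$ remains and can be the bottleneck of a third path. We arrange such subtractions in generations, so that each generation prepares the bottlenecks for twice as many blocks in the next one. Fix $h\ge2$ and put
$$k=2^h,\qquad D=8h,\qquad \Lambda=16hD,\qquad Y=2\Lambda D(h+1),\qquad W=2Y .$$

**Blocks.** Let $I_0=\{0\}$, and let $I_g=\{4g-3,\dots,4g\}$ for $1\le g\le h$. For each $p\in I_g$ with $g\ge1$, there are $2^{h-g}$ *blocks* of *index* $p$ and *generation* $g$. A block is *left* if its index is $4g-3$ or $4g-2$, and *right* otherwise.

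A block of generation $g$ owns one *route* for each number $i=0,\dots,4g-4$. The routes with numbers in $I_{g-1}$ are its *columns*, and the others are its *rows*. For $g\ge2$, the *core* of the block has one register $(i,j)$ for each row $i$ and each column $j$. Row $i$ loads the registers $(i,j)$ in increasing order of $j$. Column $j$ unloads the registers $(i,j)$ in increasing order of $i$. For $g=1$, the core is a single node, visited by the only route of the block.

**Routes.** Let $p\in I_g$ with $1\le g<h$. There are as many blocks of index $p$ as left blocks of generation $g+1$, and as right blocks of that generation. Fix two bijections, which give each block of index $p$ a *left parent* and a *right parent*. Route $i$ of the block proceeds as follows.

1. It starts at a port $s_p$.
2. It unloads register $(i,p)$ of the left parent.
3. It crosses its own core as described above.
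4. It unloads register $(i,p)$ of the right parent.
5. It ends at a port $t_p$.

The registers in steps 2 and 4 are the *gates* of the route. The ports $s_p,t_p$ are shared by all routes of index $p$. A route of generation $h$ has no gates. It starts at a private port, crosses its core and ends at a private port.

Every register is thus visited by exactly three routes: its row, its column, and the route for which it is a gate.

**Links.** Consecutive places on a route are joined by a *link*, a directed path with new interior nodes that belongs to this route alone. A link between two registers of one core is a *core link*. The others are *outer links*. A route has four outer links if $g<h$, and two if $g=h$.

We fix the lengths of the links by means of heights. Put $x=-g$ for a left block and $x=g$ for a right block.

- Both nodes of its register $(i,j)$ have height $\Lambda(Dx+i+j)$.
- If $g=1$, its core node has height $\Lambda Dx$.
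- Start ports have height $-Y/2$, and end ports have height $Y/2$.

Since $i+j<D$, every link rises by at least $\Lambda$. The number of arcs in a core link equals its rise. The number of arcs in an outer link of a route numbered $i$ equals its rise plus $iD$.

**Schedule.** The number of routes is $N=\sum_{g=1}^h4\cdot2^{h-g}(4g-3)$, so $2^{h+1}\le N\le20\cdot2^h$. Let $b=N+1$ and $\varepsilon_\rho=b^{4h\rho}$. The schedule is the following.

```
Schedule Reloading;
  for ρ := k-1 downto 0 do                      {a round}
    for p := 4h downto 1 do                     {a stage}
      for each route number i of index p, in increasing order, do
        for each block of index p, in any order, do
          send ε_ρ (b^p - b^i) units along route i of the block
```

The capacity of each arc of a link is the total amount that the schedule sends along its route. Adding the trunks and connectors of Section 2.1 gives the *reloading network* $G_h$.

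Each route has $O(h^4)$ arcs, and there are $4hk$ stages. Therefore $G_h$ has $O(2^hh^5)$ nodes and arcs. Its capacities are at most $F<Nb^{4hk}$, so $\log F=O(2^hh^2)$. The schedule contains $kN\ge4^h$ paths.

## 4. COMPLEXITY OF MONOTONE RULES

Consider any moment of the schedule, in round $\rho$, at which the next path has index $p\in I_g$ and number $i$. Let $\alpha$ be the current stage and let $a=\varepsilon_\rho(b^p-b^i)$. A route is *pending* if it has not been used in this round. A pending route is *due* if it has index $p$ and number $i$. We shall prove that the due routes are ideal and that all other augmenting paths are wasteful.

**LEMMA 3:** At this moment the following statements hold.

(a) Every due route is an augmenting path with bottleneck $a$. Corresponding arcs of due routes have equal residual capacities. A gate of a route of index $p$ has positive value only if that route is pending.

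(b) In the forward direction, the link arcs of due routes have a common residual capacity $z\ge a$. All other link arcs have forward residual capacity at most $a$.

(c) $F_{\alpha+1}\le a$.

**PROOF:** Take a register $(i',j)$ in a block of index $p'$, so that $i'<j<p'$. In each round it is visited first by its row, then by its column, and finally as a gate. Its successive values are
$$0,\qquad \varepsilon_\rho(b^{p'}-b^{i'}),\qquad \varepsilon_\rho(b^{j}-b^{i'}),\qquad 0 .$$
Hence the gates of a due route have value exactly $a$, and gates already used in this round have value zero. In its own core, a due route loads only empty registers and unloads only registers of value greater than $a$. These values do not depend on the block.

The forward residual capacity of a link, connector or trunk arc is the amount that the schedule has yet to send through it. On a due route this is at least $a$, with equality at the connectors when $g=h$. This proves (a).

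The total amount of any one route in the later rounds is at most
$$(b^{4h}-1)\sum_{\rho'<\rho}\varepsilon_{\rho'}=\varepsilon_\rho-1 .$$
The amounts in the present round are positive multiples of $\varepsilon_\rho$, and they decrease strictly whenever the pair $(p,i)$ changes. A route that is not due therefore has at most $a-\varepsilon_\rho$ left to send in this round. This proves (b).

After the present stage, each route has less than $\varepsilon_\rho b^{p-1}$ left to send in all. Thus
$$F_{\alpha+1}\le N\varepsilon_\rho b^{p-1}=\varepsilon_\rho(b^p-b^{p-1})\le a.\qquad\square$$

A simple path between ports traverses each link that it enters completely, either forward or backward. Let $w(Q)$ be the number of arcs in the links that $Q$ traverses forward. On a due route this number is $w_0=Y+4iD$ if $g<h$, and $w_0=Y+2iD$ if $g=h$. The middle part of a due route has at most $4h+4\le D$ other arcs. Since $i\le4h-4$, we have
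$$w_0+D\le Y+\Lambda<W. \tag{1}$$

**LEMMA 4:** Let $Q$ be a path in the inner network which, with two connectors of stage $\alpha$, forms the middle part of an augmenting path. If $Q$ is not a due route, then $w(Q)\ge w_0+D$.

**PROOF:** The net rise of $Q$ is $Y$. If $Q$ traverses a link backward, it must regain a height of at least $\Lambda$. Then $w(Q)\ge Y+\Lambda$, and (1) applies. So assume that all its links are traversed forward.

Suppose first that $g<h$. The first link of $Q$ ends in column $p$ of a left block of generation $g+1$. Its last link starts in column $p$ of a right block of that generation. Since the height never decreases, between these links $Q$ meets no port and no core of generation greater than $g+1$.

Label each register of generation $g+1$ by its column number. Label each core of generation $g$ by the index of its block. Along $Q$, the label behaves as follows.

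- In a core of generation $g+1$, a column link preserves the label and a row link increases it.
- A core link of generation $g$, or a link between generations $g$ and $g+1$, preserves the label.
- A passage through generations below $g$ leaves from a left block of generation $g$ and returns to a right block of generation $g$. It therefore increases the label.

The first and last labels are both $p$, so the label is constant. It follows that $Q$ meets exactly three cores: those of a block $B$ of index $p$ and of its two parents. In the parents it stays in column $p$ and uses no link of a row.

At a register $u,v$, the only link entering $v$ and the only link leaving $u$ belong to its row. Hence $Q$ unloads every register that it meets in the parents, and all these registers have positive value. Each of the four outer links of $Q$ is incident with one of them, and belongs to the route of $B$ having that gate. By Lemma 3(a), this route is pending, so its number is at least $i$.

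If one of these four numbers exceeds $i$, then $w(Q)\ge w_0+D$. Otherwise all four links belong to route $i$ of $B$, which is due. Inside a core, neither coordinate of the register decreases along $Q$. Thus $Q$ meets only the gate in each parent, and it cannot leave row or column $i$ in $B$. So $Q$ is that due route.

Now let $g=h$. The connectors of $Q$ are not saturated, so its first and last links belong to pending routes of the unique block of index $p$. A passage through lower generations would again increase the index, so $Q$ stays in the core of this block. The preceding paragraph now applies with two outer links in place of four. $\square$

**LEMMA 5:** Every due route is ideal, and every other augmenting path is wasteful.

**PROOF:** Due routes dominate one another by Lemma 3(a). Let $P$ be a due route, and let $Q$ be an augmenting path that is not a due route. We show that $P$ dominates $Q$ and has fewer arcs. By Lemma 1, it suffices to compare their middle parts.

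The middle part of $P$ has fewer than $W$ arcs by (1), each of residual capacity at least $a$. If that of $Q$ contains $W$ arcs of residual capacity $F_{\alpha+1}$, the claim follows from Lemma 3(c).

Otherwise Lemma 4 applies. The middle part of $Q$ then has two connectors and at least $w_0+D$ forward link arcs, so $Q$ has more arcs than $P$. For domination we distinguish two cases.

*Case 1: $Q$ traverses forward a link of a route that is not due.* This link has at least $\Lambda\ge D$ arcs, all of residual capacity at most $a$. Map the connectors and register arcs of $P$ to distinct arcs of this link. At least $w_0$ forward link arcs of $Q$ remain, all of residual capacity at most $z$. Map the link arcs of $P$ to these.

*Case 2: every forward link of $Q$ belongs to a due route.* On all due routes, the ends of the links have the same heights $y_0<y_1<\dots<y_e$. To climb from $y_0$ to $y_e$, the path $Q$ must traverse forward, for each $j$, the $j$th link of some due route. Consider the last time it does so.

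If $j<e$, the next link of $Q$ is not traversed backward, because $Q$ would then fall below $y_j$ and need another $j$th link. So the next link is a forward link of a due route. No register or core node lies on two due routes. Hence $Q$ continues along the same route, and uses its register arc at that place if there is one.

Thus $Q$ contains a counterpart, on some due route, of every link and every register arc of $P$. It also has the same connectors. Indeed, for $g<h$ the stage has only two connectors, and for $g=h$ the first and last links of $Q$ belong to the only due route. By Lemma 3(a), mapping each arc to its counterpart preserves residual capacities. $\square$

**THEOREM 1:** There is a constant $\kappa_0$ with the following property. Let $m\ge n$ and $\kappa=\min\{n^2/m,\log(U/m)\}\ge\kappa_0$. Then some network with at most $n$ nodes, at most $m$ arcs and capacities at most $U$ satisfies:

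(a) Every augmenting path has at least $n/2$ arcs.

(b) There is a sequence of $\Omega(m\kappa/\log^{10}\kappa)$ augmentations along ideal paths. It is a possible run of every length rule.

(c) If $m<2n$, every monotone rule makes $\Omega(m\kappa/\log^{10}\kappa)$ augmentations, however it breaks ties.

**PROOF:** Choose a constant $c$ such that $S=c\,2^hh^5$ bounds the number of nodes of $G_h$, its number of arcs, and $\log F$. Take the largest $h$ with $8S\le\kappa$. Then $h\le\log\kappa$ and $2^h=\Omega(\kappa/\log^5\kappa)$.

Put $\nu=\lfloor n/(8S)\rfloor$ and $\mu=\lfloor m/n\rfloor$. Since $8S\le n^2/m$, we have $1\le\mu\le\nu$. Complete $G_h[\nu,\mu]$ with an initial path of $\lceil n/2\rceil$ arcs. This gives (a). The network has at most $n/8+\lceil n/2\rceil+2\le n$ nodes and at most $m/8+2\nu+\lceil n/2\rceil\le m$ arcs. Its capacities are at most $mF\le m2^\kappa\le U$.

By Lemmas 5 and 2, it has a sequence of augmentations along ideal paths of length
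$$\nu\mu kN=\Omega(m4^h/S)=\Omega(m2^h/h^5)=\Omega(m\kappa/\log^{10}\kappa).$$
This proves (b).

If $m<2n$, then $\mu=1$, and each augmenting path passes through exactly one of the $\nu$ disjoint copies of $G_h$. If its part in that copy is wasteful, so is the whole path. By Lemma 5 and induction, a monotone rule follows the schedule in each copy, with some interleaving of the copies. An augmenting path exists until all the schedules are finished. So the rule makes exactly $\nu kN$ augmentations. $\square$

## 5. EXACT COMPLEXITY OF CAPACITY SCALING

For threshold rules, a different inner network removes the logarithmic loss and covers all densities. Its arithmetic is the golden ratio mechanism of [7, 14, 17]. We add a covering graph to make its paths shortest.

**THEOREM 2:** Let $n\le m\le n^2$, and let $\kappa'=\min\{n,\log(U/m)\}$ exceed a suitable constant. Some network with at most $n$ nodes, at most $m$ arcs and capacities at most $U$ has a sequence of $\Omega(m\kappa')$ augmentations in which every path has at least $n/2$ arcs, is shortest, and has maximum bottleneck. This is a possible run of every threshold rule. If $m<2n$, every run of every threshold rule is this long.

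**PROOF:** Take nodes $v_0,\dots,v_7$ and, for $j=1,2,3$, an edge $e_j$ made of two opposite arcs between $v_{2j-1}$ and $v_{2j}$. Three routes go from $v_0$ to $v_7$, each crossing $e_1,e_2,e_3$ in that order. Route $i$ crosses $e_i$ downward, from $v_{2i}$ to $v_{2i-1}$, and the other two edges upward. Its four remaining steps are arcs of its own, with residual capacity $z_i$.

The upward residual capacity of $e_j$ is $z_1+z_2+z_3-2z_j$. Sending flow along a route preserves this formula. The downward arc has capacity $2F$, where $F$ is the total amount of the schedule below.

Let $\varphi_0=0,\varphi_1=1,\dots$ be the Fibonacci numbers. Say that the system is at *level* $q\ge1$ if, for some order $i,i',i''$ of the routes,
$$(z_i,z_{i'},z_{i''})=(\varphi_{q+2},\varphi_{q+1},\varphi_q).$$
The upward residual capacities of $e_i,e_{i'},e_{i''}$ are then $0$, $2\varphi_q$ and $2\varphi_{q+1}$. Route $i$ has bottleneck $2\varphi_q$. Sending this amount changes $z_i$ to $\varphi_{q-1}$, which gives level $q-1$.

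The only residual arcs leaving $\{v_0,\dots,v_{2i'-1}\}$ are $e_{i'}$ and two arcs of route $i'$. Both before and after the step, their residual capacities are at most $2\varphi_q$.

Next we pass to a covering graph by a standard construction. Replace each node by one copy for every zero-one vector indexed by the edges, and let the copies of an edge flip its own coordinate. A cycle in the cover projects to a closed walk without backtracking that uses each edge an even number of times. Hence the girth at least doubles. Three repetitions give a cover $H$ of constant size and undirected girth at least $16$. Each lift of a route to $H$ has seven edges, so it is the unique shortest path between its ends.

The inner network is $H[\nu,\mu]$, initially at level $k$, together with two ports for each lifted route $P$ of $H$. The start port has arcs to all copies of the first node of $P$, and the end port has arcs from all copies of its last node. These arcs have capacity $2F$.

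For $q=k,\dots,1$, and for each lift $P$ of the current route $i$, the schedule has one stage. It sends $2\varphi_q$ along each of the $\nu\mu$ lifts of $P$ to $H[\nu,\mu]$. The stages for a given $q$ use every copy of every arc of route $i$ once. So each path has bottleneck $2\varphi_q$, and together they take all copies to the next level. Add trunks with $W=12$.

The middle part of a scheduled path has $11$ arcs. By Lemma 1, a middle part with at most $11$ arcs joins the current ports inside the inner network. Project it to $H$, with the ports attached as pendant nodes. The girth forces the projection to be $P$ with its two port arcs. Thus scheduled paths are shortest. Every augmenting path crosses a copy of the cut described above, so scheduled paths also have maximum bottleneck.

Consequently, a scheduled path survives every threshold that leaves some augmenting path. When $\mu=1$, the unused lifts of $P$ are the only shortest paths, because each used lift contains a saturated arc.

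Finally, for a small constant $\eta>0$, take $\nu=\lfloor\eta n\rfloor$, $\mu=\min\{\nu,\lfloor m/n\rfloor\}$ and $k=\lfloor\eta\kappa'\rfloor$. Place a path of $\lceil n/2\rceil$ arcs of capacity $F$ before the source. Apart from this path, there are $O(\nu+k)$ nodes and $O(\nu\mu+k)$ arcs, and $F=O(\nu\mu2^k)$. So the bounds on size and capacities hold, and there are at least $\nu\mu k=\Omega(m\kappa')$ augmentations. $\square$

In particular, the $O(nm\log U)$ time bound of [1] is attained, under unfavorable ties, whenever $m^2\le U\le2^n$.

The algorithm of [15] needs a separate argument, because it does not always send the bottleneck. For each power of two $\Delta$, in decreasing order, it computes distance labels $d$. It maintains $d(t)=0$ and $d(u)\le d(v)+1$ on every arc $(u,v)$ of residual capacity at least $\Delta$. While $d(s)<K(\Delta)=\min\{n,2(Un^2/\Delta)^{1/3}\}$, it sends exactly $\Delta$ units along paths of $d(s)$ such arcs. During this time a label changes only in a *Retreat* step, which scans the arc list of the node.

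**THEOREM 3:** For $n$ large, $n\le m\le n^2$ and $U\ge4n$, the algorithm of [15] takes $\Omega(nm\log(U/n))$ time in the worst case, for any order of the arc lists.

**PROOF:** Let $q=\lfloor n/8\rfloor$ and $k=\lfloor\log(U/n)\rfloor\ge2$. Take sets $X,X'$ of $q$ nodes each, with $\min\{\lfloor m/2\rfloor,q^2\}$ arcs from $X$ to $X'$, at least one from each node of $X$. Add a path $v_1,\dots,v_q$, all arcs from $s$ to $X$, and all arcs from $X'$ to $v_1$. Give all these arcs capacity $U$. Finally, add arcs $(v_j,t)$ of capacity $2^k-1$.

The total flow is less than $U/2$, and none is sent while $\Delta\ge2^k$. For $\Delta=2^{k-1},\dots,2$ we have $K(\Delta)=n$, and the arcs of capacity $U$ keep a residual capacity of at least $\Delta$. By induction, each arc $(v_j,t)$ starts the phase with residual capacity $2\Delta-1$. These arcs are therefore used once each, in increasing order of $j$.

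When $(v_j,t)$ is used, $d(s)=j+3$. For every $x\in X$, the inequalities on the labels give $d(x)\ge j+2$ through the arc $(s,x)$, and $d(x)\le j+2$ through the path to $t$. Hence every node of $X$ is relabeled between consecutive augmentations, at a total cost of $\Omega(m)$. This happens $q-1$ times in each of $k-1$ phases. $\square$

## 6. SUMMARY

On sparse networks, every monotone rule needs $n\min\{n,\log(U/n)\}$ augmentations, up to a factor polylogarithmic in this minimum. For $U\ge m^2$, and with unfavorable ties, the best threshold rule needs $\Theta(m\min\{n,\log U\})$ augmentations at every density. The factor $\log(U/n)$ in the running time of the two-phase capacity scaling algorithm is necessary.

The results have three limits. First, Theorems 1 and 2 assume that each augmentation sends the bottleneck. Second, outside the sparse case they rely on unfavorable ties, and Theorem 1 stops growing once $\log(U/m)$ exceeds $n^2/m$. Third, they concern preferences based on the residual capacities along a path. The recent augmenting path algorithms of Bernstein, Blikstad, Saranurak, and Tu [3] and of Li [11] use weights derived from the global structure of the residual network, and are not covered. Theorem 1 shows that a rule which finishes in $O(m)$ bottleneck augmentations must sometimes pass over a path that is both shorter and, arc for arc, at least as wide as the one it takes.
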